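# Prescribing the Convergence Order of Hybrid Viscosity Approximation Methods as a Function of the Weight of the W-Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of norm convergence of Cheng's implicit and explicit hybrid viscosity algorithms depends on a constant weight $\lambda$ of the W-mapping. The resolvent parameters are constant, $\alpha_n=(n+1)^{-\sigma}$ with $0<\sigma\le1$, and $\beta_n=(1-\alpha_n)/2$. With Meir-Keeler contractions in an infinite dimensional Hilbert space, a function $\omega:(0,1)\to[0,1]$ is the order of some problem exactly when it is a lower limit of continuous functions. We also treat cyclically monotone data with a strongly monotone viscosity operator, of modulus at least $1/2$ for the explicit algorithm with $\sigma=1$. In this class we find all pairs of positive orders that two weights can have. Raising the weight can halve the order, but cannot lower it further. Within a factor of two, every positive lower limit of continuous functions still occurs. For instance, one problem has order $1$ at every rational weight and order $1/2$ at every irrational weight.

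**Keywords.** Convergence order; Maximal monotone operator; Meir-Keeler contraction; Viscosity approximation method; W-mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $T_1,T_2,\dots:C\to C$ be nonexpansive. For a weight $\lambda\in(0,1)$, the W-mapping of Shimoji and Takahashi [9] is $W_n^\lambda=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda T_kU_{n,k+1}+(1-\lambda)I\quad(1\le k\le n).$$

The viscosity method, which selects a fixed point by means of a contraction, goes back to Moudafi [8] in 2000. In 2006, Marino and Xu [7] added a strongly positive linear operator, and in 2007, Suzuki [11] admitted Meir-Keeler contractions. Yao, Liou and Chen [13] applied the method to W-mappings, and Takahashi [12] applied it to monotone inclusions.

In 2022, Cheng [2] combined these schemes. We keep the two resolvent parameters of [2] constant and absorb them into the operators. A *problem* then consists of $H$, $C$, $\{T_k\}$ and the following data:

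- a $\kappa$-inverse-strongly monotone mapping $F:C\to H$ with $\kappa>1/2$;
- maximal monotone operators $B,G$ with domains in $C$;
- a self-adjoint operator $A$ with $\bar\gamma I\le A\le I$, a number $0<\gamma\le\bar\gamma$, and a Meir-Keeler contraction $f:H\to H$;
- for the explicit algorithm, a starting point $x_1$.

The set $\Gamma=\bigcap_k \operatorname{Fix}(T_k)\cap(F+B)^{-1}0\cap G^{-1}0$ is assumed nonempty. With $S_n^\lambda=W_n^\lambda(I+B)^{-1}(I-F)(I+G)^{-1}$, the two algorithms are
$$x_n=\alpha_n\gamma f(x_n)+(I-\alpha_nA)S_n^\lambda x_n, \tag{1.1}$$
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_n^\lambda x_n. \tag{1.2}$$
The main theorems of [2] state that both converge strongly to the unique $q\in\Gamma$ with $\langle(A-\gamma f)q,z-q\rangle\ge0$ for all $z\in\Gamma$. That paper ends with an observation drawn from a linear example in $\mathbb R^3$: larger weights make (1.2) converge faster.

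Recently, Barros et al. [1] obtained norm rates for Halpern iterations under Hölder error bounds. The work closest to ours is that of Sulaver [10], who obtained rates for a viscosity method with W-mappings under weighted error bounds, together with sharp weight-dependent rates for coordinate projections. These results rest on an error bound or on a particular model. We ask which dependences on the weight are possible at all, and thus how far Cheng's observation can be turned into a theorem. The question is similar in spirit to that of prescribing convergence curves for GMRES [5].

Throughout, $\sigma\in(0,1]$ is fixed and
$$\alpha_n=(n+1)^{-\sigma},\qquad \beta_n=(1-\alpha_n)/2 .$$
For $\sigma=1$, these are the coefficients used in the experiments of [2]. Given a problem and one of the algorithms, with iterates $x_n^\lambda$, we define its *profile* by
$$\omega(\lambda)=\sup\{c\in[0,1]:\ \|x_n^\lambda-q\|=O(\alpha_n^c)\},\qquad 0<\lambda<1 .$$
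We call a problem *cyclic* if $G$, $F$, $B$ and all $I-T_k$ are cyclically monotone. This covers convex minimization, where $G,F,B$ are subdifferentials and the $T_k$ are projections or proximal mappings.

Our first result is that the profiles are exactly the $[0,1]$-valued pointwise lower limits of continuous functions (Theorem 3.3). So, in the generality of [2], the order at one weight says nothing about the order at another.

This changes when the problem is cyclic and $A-\gamma f$ is strongly monotone, with modulus at least $1/2$ in the case of (1.2) with $\sigma=1$. Then
$$\omega(\mu)\ \ge\ \frac{\theta\,\omega(\lambda)}{2-(1-\theta)\,\omega(\lambda)},\qquad \theta=\min\Big\{1,\frac{\log\lambda}{\log\mu}\Big\}, \tag{1.3}$$
and there is no other restriction on two positive values of the profile (Theorems 3.7 and 3.8). No error bound is assumed. Within any band $[a/2,a]\subset(0,1]$, every lower limit of continuous functions is a profile even for constant $f$ (Theorem 3.4).

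Section 2 collects the tools and describes the direct sums used in our examples. Section 3 contains the constructions and the proof of (1.3). Section 4 applies them to nonincreasing profiles and to sets of slow weights.

## 2. Preliminaries

We write $P_K$ for the metric projection onto $K$ and $s_+=\max\{s,0\}$. The symbols $\lesssim$ and $\asymp$ denote estimates up to positive constant factors.

**Proposition 2.1.** [11] *A Meir-Keeler contraction $f$ on $H$ is nonexpansive, and for each $\varepsilon>0$ there is $k_\varepsilon<1$ such that $\|f(x)-f(y)\|\le k_\varepsilon\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

The point $q$ and the implicit iterates exist and are unique [2, Lemmas 3.1 and 3.2]. Put $v=\gamma f(q)-Aq$. Since $\|f(x)-f(q)\|\le k_1\|x-q\|+1$, the implicit iterates lie within $(\gamma+\|v\|)/(\bar\gamma-\gamma k_1)$ of $q$. The explicit iterates lie within the larger of this number and $\|x_1-q\|$. In particular, all our sequences are bounded.

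The next lemma is a form of Chung's lemma [3].

**Lemma 2.2.** *Let $d>0$ and $0\le c\le\bar c$, and assume that $\sigma<1$ or $\bar c<d$. If $E_n\ge0$ and $E_{n+1}\le(1-d\alpha_n)E_n+L\alpha_n^{1+c}$ for $n\ge n_0$, then $E_n\lesssim(L+E_{n_0})\alpha_n^c$ for $n\ge n_0$. The constant depends only on $d,\bar c,\sigma,n_0$.*

*Proof.* There is $d'<d$ such that, for all large $n$,
$$\alpha_{n+1}^c\ge\Big(1-\frac{\sigma\bar c}{n+1}\Big)\alpha_n^c\ge(1-d'\alpha_n)\alpha_n^c .$$
For large $n$, the bound $E_n\le L'\alpha_n^c$ therefore passes from $n$ to $n+1$ if $L'\ge L/(d-d')$. For the earlier indices use $E_{n+1}\le E_n+L$. □

**Lemma 2.3.** *Let $\chi(s)=\frac12e^{-1/s}$ for $s>0$ and $\chi(0)=0$. For every $v\in H$, the mapping $f(x)=v+(1-\chi(\|x\|))x$ is a Meir-Keeler contraction.*

*Proof.* We have $\chi(s)\le(s\chi(s))'\le1/2$, so $\|f'(x)\|\le1-\chi(\|x\|)$. At least half of a segment of length $d$ lies outside the open ball of radius $d/4$ about $0$. Hence $\|f(x)-f(y)\|\le(1-\frac12\chi(d/4))d$ for $d=\|x-y\|$. As $\chi$ is positive and increasing on $(0,\infty)$, the Meir-Keeler condition follows. □

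A *block* is a space $\mathbb R^d$ together with a closed convex set $K\ni0$, a vector $u\ne0$, and mappings $F,T_1,T_2,\dots$ such that:

- each mapping acts coordinatewise by nondecreasing $1$-Lipschitz functions vanishing at $0$;
- only finitely many $T_k$ differ from $I$;
- the origin is the only zero of $F$ that is fixed by all $T_k$.

Then $F$ is $1$-inverse-strongly monotone, and $F$ and $I-T_k$ are gradients of convex functions. To *dilate* a block by $\nu>0$ means to replace $K,u,F,T_k$ with $\nu K,\nu u,\nu F(\cdot/\nu),\nu T_k(\cdot/\nu)$. A finite orthogonal sum of blocks is again a block.

Take countably many blocks with $\sum_j\|u_j\|^2<\infty$, let $H$ be their orthogonal sum, and put $v=(u_j)$. Let $F$ and $T_k$ act blockwise, and let $G$ be the normal cone operator of the product of the sets $K_j$. Put $C=H$, $B=0$, $A=I$, $\gamma=\bar\gamma=1$, and $f(x)=v+(1-\chi(\|x\|))x$. The explicit algorithm starts at $0$. We use two choices of $\chi$:

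- **(C)** $\chi\equiv1$, so that $f$ is constant;
- **(MK)** $\chi$ is the function of Lemma 2.3.

In both cases we obtain a cyclic problem with $\Gamma=\{0\}$.

On a block, $W_n^\lambda$ equals a fixed mapping $W^\lambda$ for large $n$. Put $S=W^\lambda(I-F)P_K$ and $M=I-S$. The operator $M$ is monotone because $S$ is nonexpansive. An *orbit* of the block is a solution of
$$Mx_n=\zeta_n(u-\chi_nx_n),\qquad \zeta_n:=\frac{\alpha_n}{1-\alpha_n}, \tag{2.1}$$
in the implicit case, and of
$$x_1=0,\qquad x_{n+1}=x_n+\alpha_n(u-\chi_nx_n)-\beta_nMx_n,\qquad \zeta_n:=\frac{\alpha_n}{\beta_n}, \tag{2.2}$$
in the explicit case. In case (C), $\chi_n=1$. In case (MK), we allow arbitrary $\chi_n\in[0,1/2]$, with $\chi_n>0$ in (2.1). Dilation by $\nu$ multiplies orbits by $\nu$.

If $T_k=I$ for all $k\ge3$, then for $n\ge2$ the components of the iterates of (1.1) and (1.2) are orbits, with $\chi_n=\chi(\|x_n^\lambda\|)$. Note that the implicit iterates are nonzero because $v\neq0$.

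## 3. Main Results

We begin with a planar block. One may picture a load that stretches a spring in the first coordinate and pulls a slider with friction in the second. A wall perpendicular to the load absorbs any excess. If the spring reaches the wall before the slider slips, the error stays small. Otherwise the slider travels much further.

**Lemma 3.1.** *Let $0<h\le r\le1$, $g=h/r$, $u=(1,g)$ and $K=\{x\in\mathbb R^2:\langle u,x\rangle\le h\}$. Suppose that $S=VP_K$, where*
$$V(\xi,y)=((1-\ell)\xi,\ y-\varphi(y)),\qquad 0<\ell\le1 .$$
*Here $\varphi$ is nondecreasing and $1$-Lipschitz, and $\varphi(y)=s_2y/r$ for $|y|\le h$, with $s_2>0$. Put $s_1=\ell h$ and*
$$R(\zeta)=\begin{cases}h\min\{1,\zeta/s_1\}+\zeta,& s_1\le s_2,\\ r\min\{1,\zeta/s_2\}+\zeta,& s_1>s_2.\end{cases}$$
*Let $\{x_n\}$ satisfy (2.1) with $\chi_n>0$, or (2.2) with $\chi_n\equiv1$.*

*(i) If $0\le c\le\bar c<1$ and $R(\alpha_n)\le L\alpha_n^c$ for all $n$, then $\|x_n\|\lesssim L\alpha_n^c$. The constant depends only on $\bar c$ and $\sigma$.*

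*(ii) Let $0<\varepsilon\le1$ and $s>0$ satisfy $\sup\varphi\le gs$ and $(1+5\varepsilon)s\le s_1$. If $h$ is small enough, then $\|x_n\|\gtrsim r$ for every $n$ such that*
$$1+\varepsilon\le\zeta_n/s\le1+2\varepsilon\quad\text{and}\quad\chi_n\le h/r^2 .$$
*The constant and the threshold for $h$ depend only on $\varepsilon$ and $\sigma$.*

*Proof.* First, we solve $MZ=\zeta u$. For $y\ge0$, the point $X(y)=(\varphi(y)/(g\ell),y)$ satisfies $(I-V)X(y)=(\varphi(y)/g)u$. The curve $X$ meets the boundary of $K$ at a unique parameter $y^*\in(0,r]$, and $\zeta^*:=\varphi(y^*)/g<s_1$.

For $0\le\zeta\le\zeta^*$, put $Z(\zeta)=X(y)$ with the least $y\ge0$ such that $\varphi(y)=g\zeta$. For $\zeta>\zeta^*$, put $Z(\zeta)=X(y^*)+(\zeta-\zeta^*)u$, so that $P_KZ(\zeta)=X(y^*)$. In both cases $MZ(\zeta)=\zeta u$. Both coordinates of $Z$ are nonnegative and nondecreasing.

The first coordinate of $P_KZ(\zeta)$ is $h\min\{\zeta,\zeta^*\}/s_1$. The second is at most $r$, and it equals $h\min\{\zeta,\zeta^*\}/s_2$ when $\min\{\zeta,\zeta^*\}<s_2$. This last condition always holds if $s_1\le s_2$. Hence the sum $p(\zeta)$ of the coordinates of $Z(\zeta)$ satisfies $p(\zeta)\le2R(\zeta)$.

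Second, we prove (i). Put $Z_n=Z(\zeta_n)$ and $p_n=p(\zeta_n)$. Since $\zeta_n\asymp\alpha_n$, we have $\|Z_n\|\le p_n\lesssim L\alpha_n^c$. For (2.1), monotonicity gives
$$0\le\langle Mx_n-MZ_n,x_n-Z_n\rangle=-\zeta_n\chi_n\langle x_n,x_n-Z_n\rangle,$$
so $\|x_n\|\le\|Z_n\|$.

The recursion (2.2) with $\chi_n=1$ reads
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\tfrac12(x_n+Sx_n). \tag{3.1}$$
Its right side is $(1-\alpha_n)$-Lipschitz in $x_n$ and sends $Z_n$ to $(1-\alpha_n)Z_n$. Also $\|Z_n-Z_{n+1}\|\le p_n-p_{n+1}$, since $\zeta_n$ decreases. Thus $E_n=\|x_n-Z_n\|+p_n$ satisfies
$$E_1\le2p_1,\qquad E_{n+1}\le(1-\alpha_n)E_n+2\alpha_np_n .$$
Since $\|x_n\|\le E_n$, Lemma 2.2 gives (i).

Third, we prove (ii) for (2.1). Write $x_n=(\xi_n,y_n)$ and put
$$\xi^*=(1+4\varepsilon)s/\ell\le(1-\varepsilon/6)h .$$
The first coordinate of $M(\xi,y)$ is at least $\ell\xi$, so $\xi_n\le\zeta_n/\ell\le\xi^*$. If $x_n\notin K$, it follows that $y_n>\varepsilon r/6$. If $x_n\in K$, then $\chi_ny_n=g-\varphi(y_n)/\zeta_n\ge\varepsilon g/2$. Since $\chi_n\le g/r$, this gives $y_n\ge\varepsilon r/2$.

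Finally, we prove (ii) for (2.2). The assumption on $\chi_n$ now says that $r\le g$. Let $\Delta$ be the triangle with vertices $0,(h,0),(0,r)$, and let $\Omega=\Delta+[0,\infty)u$. Then $P_K\Omega\subset\Delta$ and $V\Delta\subset\Delta$. By (3.1), all $x_i$ lie in the convex set $\Omega$. Consequently
$$0\le\xi_i\le1,\qquad y_i\ge0,\qquad y_{i+1}\ge y_i/4\ \text{ when }\alpha_i\le1/2 .$$

Let $n_1$ and $n_2$ be the first indices with $\zeta_i\le(1+4\varepsilon)s$ and $\zeta_i\le(1+3\varepsilon)s$, respectively. Since $\zeta_i\sim2i^{-\sigma}$ and $s\le h$ is small, we have $n_2-n_1\gtrsim1/s$ and $\sum_{i=n_2}^{n-1}\alpha_i\gtrsim1$. For $i\ge n_1$,
$$\xi_{i+1}\le(1-\alpha_i)\big((1-\ell/2)\xi_i+\zeta_i/2\big)\le(1-\ell/2)\xi_i+\ell\xi^*/2 .$$
Moreover, $\ell(n_2-n_1)\gtrsim1/h$. For small $h$ and $i\ge n_2$, we therefore get
$$\xi_i\le\xi^*+e^{-\ell(n_2-n_1)/2}\le(1-\varepsilon/7)h .$$

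Now let $n_2\le i<n$. If $y_i>\varepsilon r/7$, then $y_{i+1}\ge\varepsilon r/28$. Otherwise $x_i\in K$, and
$$y_{i+1}-y_i=\alpha_i\big(g-y_i-\varphi(y_i)/\zeta_i\big)\ge\alpha_i(\varepsilon g/2-\varepsilon r/7)\ge\alpha_i\varepsilon r/3 .$$
By induction, $y_n\ge\varepsilon r\min\{\frac1{28},\frac13\sum_{i=n_2}^{n-1}\alpha_i\}\gtrsim r$. □

The next lemma produces a prescribed continuous exponent on one dyadic range of indices.

**Lemma 3.2.** *Fix one of the algorithms. In case (C), let $0<a\le1$ and $a_0=a/2$. In case (MK), let $a=1$ and $a_0=0$. Let $\psi:(0,1)\to(a_0,a)$ be continuous, and let $m\ge3$. There is $L\ge2$ such that, for each integer $i\ge L$, some block with $\|u\|\le L$ and $T_k=I$ for $k\ge3$ has the following properties.*

*(a) For $\lambda\in[1/m,1-1/m]$, every orbit satisfies $\|x_n\|\le L\alpha_n^{\psi(\lambda)-1/m}$ for all $n$.*

*(b) For the same $\lambda$ and for $2^i\le n<2^{i+1}$, every orbit satisfies*
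$$\|x_n\|\ge L^{-1}e^{-2Y}\alpha_n^{\psi(\lambda)+1/m}.$$
*In case (C), $Y=0$. In case (MK), $Y=\sum_k\chi_k$, and we assume that $Y<\infty$ and $\chi_n\le\alpha_n$.*

*(c) For every $\lambda\in(0,1)$ and $c<1$, every orbit satisfies $\|x_n\|=O(\alpha_n^c)$.*

*Proof.* Cover $[1/m,1-1/m]$ by finitely many compact intervals $J'$. Choose them so that each lies in an interval $J=(\lambda_1,\lambda_2)$, with $0<\lambda_1<\lambda_2<1$, on which $\psi$ varies by at most $1/m$. For each such pair, let $b$ be a value of $\psi$ on $J'$, and put
$$\ell_1=\tfrac12(\lambda_1+\lambda_2)\lambda,\qquad \ell_2=\tfrac12(\lambda_1\lambda_2+\lambda^2).$$
Since $\ell_2-\ell_1=\frac12(\lambda-\lambda_1)(\lambda-\lambda_2)$, we have $\ell_1>\ell_2$ exactly when $\lambda\in J$.

The required block will be a sum of small blocks attached to these pairs, whose number does not depend on $i$. The constants in the proofs of (a) and (b) are independent of $i$ and of $\lambda\in[1/m,1-1/m]$.

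*Case 1: either algorithm in case (C), or the implicit algorithm in case (MK).* For small $t>0$, put $h=t^a$ and $r=t^b$, and take $u,K$ as in Lemma 3.1. Write $[y]_h=\max\{-h,\min\{y,h\}\}$ and $c_0=\lambda_1\lambda_2t/(2r)\le1/2$. Define
$$F(\xi,y)=(0,c_0[y]_h),\qquad T_1(\xi,y)=\Big(\xi-\frac{(\lambda_1+\lambda_2)t}{2h}\,\xi,\ y\Big),$$
$$T_2(\xi,y)=\Big(\xi,\ y-\frac{t\,[y]_h}{2r(1-c_0)}\Big).$$
As $T_1$ and $T_2$ act on different coordinates, $I-W^\lambda=\lambda(I-T_1)+\lambda^2(I-T_2)$. Hence $V=W^\lambda(I-F)$ has the form required in Lemma 3.1, with
$$s_1=\ell_1t,\qquad s_2=\ell_2t,\qquad \sup\varphi\le\frac{gs_2}{1-c_0}.$$

Thus $R(\alpha_n)\lesssim\alpha_n^a$ for $\lambda\notin J$, and $R(\alpha_n)\lesssim\alpha_n^b$ for $\lambda\in J$, uniformly in $t$. Lemma 3.1(i), with $c=(\psi(\lambda)-1/m)_+$ and $\bar c=1-1/m$, gives the bound in (a). For fixed $t$ and any fixed $\lambda$, we have $R(\alpha_n)=O(\alpha_n)$, which gives (c).

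For (b), choose $\varepsilon\in(0,1]$ with $(1+5\varepsilon)(1+\varepsilon)\ell_2\le\ell_1$ on $J'$. Since $b<1$, we have $c_0\to0$ as $t\to0$. For small $t$ and $\lambda\in J'$, Lemma 3.1(ii) therefore applies with $s=(1+\varepsilon)\ell_2t$. Take one planar block for each of the values
$$t=\Big(\frac{1+2\varepsilon}{1+\varepsilon}\Big)^j\alpha_{2^i},\qquad j\in\mathbb Z,\quad |j|\le j_0 .$$
We can choose $j_0$ independently of $i$ so that, for all $\lambda\in J'$ and $2^i\le n<2^{i+1}$, one of these values gives $1+\varepsilon\le\zeta_n/s\le1+2\varepsilon$.

The condition $\chi_n\le h/r^2=t^{a-2b}$ holds in case (C) because $2b>a$. In case (MK), it holds for large $i$ because $\chi_n\le\alpha_n\asymp t$ and $b>0$. So the orbit of that planar block satisfies $\|x_n\|\gtrsim t^b\asymp\alpha_n^b$, and (b) follows.

*Case 2: the explicit algorithm in case (MK).* Put $N=2^{i+1}$ and $c_0=\lambda_1\lambda_2/2$. In $\mathbb R^3$, take $u=(1,1,0)$, $K=\{(\xi,y,w):y\le\xi+w\}$, and
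$$F=\operatorname{diag}(0,c_0,1/N),\quad T_1=\operatorname{diag}\big(1-\tfrac{\lambda_1+\lambda_2}2,1,1\big),\quad T_2=\operatorname{diag}\big(1,1-\tfrac1{2(1-c_0)},1\big).$$
With $\pi=\frac13(y-\xi-w)_+$, we have
$$S(\xi,y,w)=\big((1-\ell_1)(\xi+\pi),\ (1-\ell_2)(y-\pi),\ (1-1/N)(w+\pi)\big).$$
The recursion is $x_{n+1}=(1-\alpha_n\chi_n-\beta_n)x_n+\beta_nSx_n+\alpha_nu$, and its first coefficient is at least $1/2$. All coordinates therefore remain nonnegative. Since $\beta_n\ge\beta_1$,
$$y_{n+1}\le(1-\beta_1\ell_2)y_n+\alpha_n,\qquad \xi_{n+1}\le(1-\beta_1\ell_1)\xi_n+y_n+\alpha_n,$$
$$w_{n+1}\le(1-\beta_1/N)\max\{w_n,y_n\}.$$
It follows that $\xi_n,y_n\lesssim\alpha_n$ and
$$w_n\lesssim\alpha_n+e^{-\beta_1n/(2N)}\lesssim\min\{1,\alpha_n/\alpha_N\}.$$

If $\lambda\notin J$, then $\ell_2\ge\ell_1$. Induction then gives $y_n\le\xi_n$ and $w_n=0$ for all $n$.

If $\lambda\in J'$, then $x_2=\alpha_1u$, $w_3=0$ and $y_3-\xi_3=\alpha_1\beta_2(\ell_1-\ell_2)$. Hence $w_4\gtrsim1$. Furthermore,
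$$w_{n+1}\ge(1-\alpha_n\chi_n-\beta_n/N)w_n\ge e^{-2\chi_n-1/N}w_n,$$
so $w_n\gtrsim e^{-2Y}$ for $4\le n\le N$.

Dilate this block by $\alpha_N^b$. Since $\alpha_N^b\min\{1,\alpha_n/\alpha_N\}\le\alpha_n^b$, the sum over all pairs $(J',J)$ satisfies (a), (b) and (c). □

We can now describe all profiles.

**Theorem 3.3.** *Fix one of the algorithms (1.1), (1.2). For a function $\omega:(0,1)\to[0,1]$, the following are equivalent:*

*(i) $\omega$ is the profile of some problem;*

*(ii) $\omega=\liminf_m\omega_m$ pointwise, for some continuous functions $\omega_m$ on $(0,1)$;*

*(iii) $\omega$ is the profile of a cyclic problem in $\ell^2$ with $A=I$, $\gamma=1$ and $T_k=I$ for $k\ge3$.*

*If $\omega$ is positive and is a pointwise limit of continuous functions, then the problem in (iii) can be chosen so that*
$$\|x_n^\lambda-q\|=\alpha_n^{\omega(\lambda)+o(1)}\quad\text{for every }\lambda\in(0,1). \tag{3.2}$$

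*Proof.* Clearly (iii) implies (i).

First, we show that (i) implies (ii). Each explicit iterate is continuous in $\lambda$. For the implicit iterates, $\|x_n^\lambda-x_n^\mu\|\ge\varepsilon$ implies, by Proposition 2.1,
$$\alpha_n(\bar\gamma-\gamma k_\varepsilon)\varepsilon\le\|S_n^\lambda x_n^\mu-S_n^\mu x_n^\mu\|.$$
The right side tends to $0$ as $\lambda\to\mu$, so these iterates are continuous too. Let $\omega_n(\lambda)$ be $\log\|x_n^\lambda-q\|/\log\alpha_n$ truncated to $[0,1]$, with the value $1$ when $x_n^\lambda=q$. These functions are continuous, and their lower limit is the profile.

Second, we show that (ii) implies (iii). We use case (MK), so $a_0=0$ and $a=1$. Truncating $\omega_m$ to closed intervals that exhaust $(a_0,a)$, we may assume that its values lie in $(a_0,a)$. Let $L_m$ be the constant of Lemma 3.2 for $\psi=\omega_m$. Choose integers $j_3<j_4<\cdots$ with $j_m\ge L_m$, and put $m(i)=m$ for $j_m\le i<j_{m+1}$.

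For each $i\ge j_3$, take the block provided by Lemma 3.2 for $m(i)$ and $i$, and dilate it by $i^{-2}$. Its vector $u$ now has norm at most $1/i$. The orthogonal sum is therefore a problem of the kind described in Section 2. Let $\hat\omega$ be its profile, and fix $\lambda$.

Let $0\le c<\omega(\lambda)$. By (a), for all but finitely many $i$, the $i$-th component of $x_n^\lambda$ has norm at most $\alpha_n^c/i$ for all $n\ge2$. By (c), the remaining components are $O(\alpha_n^c)$. Hence $\hat\omega(\lambda)\ge\omega(\lambda)$.

For the reverse inequality we may assume that $\hat\omega(\lambda)>0$. Then $\chi_n=\chi(\|x_n^\lambda\|)=O(n^{-2})$, so (b) applies for all large $n$. It gives
$$\|x_n^\lambda\|\ge e^{-2Y}i^{-3}\alpha_n^{\omega_{m(i)}(\lambda)+1/m(i)}\qquad(2^i\le n<2^{i+1}).$$
Here $i^{-3}=\alpha_n^{o(1)}$, and $m(i)$ takes every value $m\ge3$. Thus $\hat\omega(\lambda)\le\omega(\lambda)$. If $\omega_m(\lambda)\to\omega(\lambda)>0$, the same two estimates give (3.2). □

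**Theorem 3.4.** *Let $0<a\le1$, and let $\omega:(0,1)\to[a/2,a]$ be a pointwise lower limit of continuous functions. For either algorithm, the conclusion of Theorem 3.3(iii) holds with a constant mapping $f$. If $\omega$ is a pointwise limit of continuous functions, then (3.2) can be achieved as well. Changing the starting point of (1.2) changes the iterates by $O(\alpha_n)$ and leaves the profile unchanged.*

*Proof.* Repeat the preceding construction in case (C), with $a_0=a/2$. Here Lemma 3.2(b) holds without further assumptions. For constant $f$ and $A=I$, the $n$-th step of (1.2) is $(1-\alpha_n)$-Lipschitz. The last assertion follows from $\prod_{i<n}(1-\alpha_i)\le1/n\le2\alpha_n$. □

We turn to (1.3). Translate the space so that $q=0$. Replace $F$ by $F-Fq$ and $B$ by $B+Fq$, which does not change $S_n^\lambda$. The graphs of
$$M_{-2}=G,\qquad M_{-1}=F,\qquad M_0=B,\qquad M_k=I-T_k\quad(k\ge1)$$
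then all contain $(0,0)$. Let $Q$ denote the translate of $A-\gamma f+v$. Thus $\|Qx\|\le2\|x\|$ and $\langle Qx,x\rangle\ge0$. With $e_n=x_n-S_n^\lambda x_n$, both algorithms take the form
$$\iota(x_{n+1}-x_n)=\alpha_n(v-Qx_n+Ae_n)-\tau_ne_n. \tag{3.3}$$
Here $(\iota,\tau_n)=(0,1)$ for (1.1), and $(\iota,\tau_n)=(1,1-\beta_n)$ for (1.2). Put $D_n^\lambda(x)=\|x\|^2-\|S_n^\lambda x\|^2$.

Part (i) of the next lemma uses the telescoping argument of [10, Theorem 3.1], but retains the inner products that are discarded there.

**Lemma 3.5.** *(i) For $x\in H$ and $n\ge1$, there are pairs $(y_k,w_k)$ in the graph of $M_k$, $-2\le k\le n$, such that $\|w_k\|\le2\|x\|$, $x-S_n^\lambda x=\sum_k\lambda^{k_+}w_k$, and*
$$\sum_k\lambda^{k_+}\big(\|x-y_k\|^2+\|w_k\|^2+\langle w_k,y_k\rangle\big)\lesssim D_n^\lambda(x),$$
*uniformly in $x$ and $n$.*

*(ii) The iterates of either algorithm satisfy*
$$\iota(\|x_{n+1}\|^2-\|x_n\|^2)+\tfrac14D_n^\lambda(x_n)\le2\alpha_n\langle v-Qx_n,x_n\rangle+O(\alpha_n^2). \tag{3.4}$$

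*Proof.* (i) Put $y_{-2}=y_{-1}=(I+G)^{-1}x$, $w_{-2}=x-y_{-2}$ and $w_{-1}=Fy_{-1}$. Put $y_0=(I+B)^{-1}(y_{-1}-w_{-1})$ and $w_0=y_{-1}-w_{-1}-y_0$. Then $x-y_0=w_{-2}+w_{-1}+w_0$, and
$$\|x\|^2-\|y_0\|^2=\sum_{k\in\{-2,0\}}\big(\|w_k\|^2+2\langle w_k,y_k\rangle\big)+2\langle w_{-1},y_{-1}\rangle-\|w_{-1}\|^2 .$$
Since $\langle w_{-1},y_{-1}\rangle\ge\kappa\|w_{-1}\|^2$ with $\kappa>1/2$, this difference controls the terms with $k\le0$.

For $k\ge1$, put $y_k=U_{n,k+1}y_0$, $w_k=y_k-T_ky_k$ and $b_k=y_0-T_ky_k$, with $b_{n+1}=0$. Then $y_0-y_k=\lambda b_{k+1}$ and $w_k=b_k-\lambda b_{k+1}$. Hence $\sum_{k\ge1}\lambda^kw_k=\lambda b_1=y_0-W_n^\lambda y_0$.

Let $d_k=\|y_k\|^2-\|T_ky_k\|^2\ge0$. Expanding the squared norm of each convex combination in $W_n^\lambda$ gives
$$\|y_0\|^2-\|W_n^\lambda y_0\|^2=\sum_{k=1}^n\lambda^k\big(d_k+(1-\lambda)\|b_k\|^2\big).$$
Together with $2\langle w_k,y_k\rangle=d_k+\|w_k\|^2$, these identities control the terms with $k\ge1$. Each $w_k$ is the difference of two points of norm at most $\|x\|$.

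(ii) By (i) and the Cauchy-Schwarz inequality, $\|e_n\|^2\lesssim D_n^\lambda(x_n)$. In the explicit case, convexity gives $\|x_n-\tau_ne_n\|^2\le\|x_n\|^2-\frac12D_n^\lambda(x_n)$. By (3.3) and boundedness,
$$\|x_{n+1}\|^2\le\|x_n\|^2-\tfrac12D_n^\lambda(x_n)+2\alpha_n\langle v-Qx_n,x_n\rangle+O(\alpha_n\|e_n\|+\alpha_n^2).$$
Young's inequality yields (3.4). In the implicit case, combine $D_n^\lambda(x_n)\le2\langle e_n,x_n\rangle$ with (3.3) and $\|e_n\|=O(\alpha_n)$. □

The following estimate is a variational source condition. Such conditions are used for monotone equations in [6]. The idea of deriving one from a convergence rate appears, for Tikhonov regularization, in [4].

**Lemma 3.6.** *Let the problem be cyclic, and suppose that $\|x_n^\lambda\|=O(\alpha_n^a)$ with $0<a\le1$. Let $\mu\in(0,1)$ and $\Lambda=\max\{1,\lambda/\mu\}$. There is $L_0$ such that, for all $0<s\le1$, $n\ge1$ and integers $0\le p\le n$,*
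$$\langle v,x_n^\mu\rangle\le L_0\Big(s^a+\frac{\Lambda^p}{s}D_n^\mu(x_n^\mu)+\lambda^ps^{a-1}\|x_n^\mu\|\Big). \tag{3.5}$$

*Proof.* Put $x=x_n^\mu$ and $z_i=x_i^\lambda$. Let $(y_k,w_k)$ be the pairs of Lemma 3.5 for $(x,\mu,n)$, and let $(y_k',w_k')$ be those for $(z_i,\lambda,i)$.

For $k\le\min\{p,i\}$, cyclic monotonicity at the three points $0,y_k',y_k$ gives $\langle w_k',y_k\rangle\le\langle w_k',y_k'\rangle+\langle w_k,y_k\rangle$. Hence
$$\langle w_k',x\rangle\le\langle w_k',y_k'\rangle+\|w_k'\|^2+\langle w_k,y_k\rangle+\|x-y_k\|^2 .$$
For $p<k\le i$, use $\langle w_k',x\rangle\le2\|z_i\|\|x\|$. Sum these bounds with weights $\lambda^{k_+}$, noting that $\lambda^{k_+}\le\Lambda^p\mu^{k_+}$ for $k\le p$. We obtain
$$\langle z_i-S_i^\lambda z_i,x\rangle\lesssim D_i^\lambda(z_i)+\Lambda^pD_n^\mu(x)+\lambda^p\|z_i\|\|x\|. \tag{3.6}$$

Let $l=\lceil s^{-1/\sigma}\rceil$. Then $ls\ge1$, and for $l\le i\le2l$ we have $\alpha_i\asymp s$ and $\|z_i\|\lesssim s^a$. Summing (3.4) gives $\sum_{i=l}^{2l-1}D_i^\lambda(z_i)\lesssim ls^{1+a}$.

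Now take the inner product of (3.3) for $z_i$ with $x$, and sum over $l\le i<2l$. The differences $z_{i+1}-z_i$ telescope, and $x$ is bounded independently of $n$. By (3.6),
$$\Big(\sum_{i=l}^{2l-1}\alpha_i\Big)\langle v,x\rangle\lesssim ls^{1+a}+l\Lambda^pD_n^\mu(x)+l\lambda^ps^a\|x\| .$$
The sum on the left is comparable to $ls$, and (3.5) follows. □

**Theorem 3.7.** *Let the problem be cyclic, and let $A-\gamma f$ be strongly monotone with modulus $\delta>0$. For (1.2) with $\sigma=1$, assume that $\delta\ge1/2$. Then the profile satisfies (1.3) for all $\lambda,\mu\in(0,1)$. In particular, $\omega(\mu)\ge\omega(\lambda)/2$ whenever $\mu\ge\lambda$.*

*Proof.* We may assume that $\omega(\lambda)>0$. Take $0<a<\omega(\lambda)$, and put
$$b=\frac{\theta a}{2-(1-\theta)a}<\frac12,\qquad t=\alpha_n,\qquad r=t^b .$$
We apply (3.5) for large $n$ with the following parameters.

*Case 1: $\mu\ge\lambda$.* Take $p=n$ and $s=8L_0t$. Here $\Lambda=1$ and $b=a/2$.

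*Case 2: $\mu<\lambda$.* Take $p$ with $\mu^{p+1}<t/r\le\mu^p$, and $s=8L_0r\lambda^p$. Then $p=O(\log n)$, so $p\le n$ for large $n$. Since $\lambda=\mu^\theta$, we have $s\asymp t^\theta r^{1-\theta}$.

In both cases, $s\le1$ for large $n$, and
$$s^a\asymp r^2,\qquad \frac{\Lambda^p}{s}\le\frac1{8L_0t},\qquad \lambda^ps^{a-1}\lesssim r .$$
Writing $x_n=x_n^\mu$, we obtain
$$2t\langle v,x_n\rangle\le\tfrac14D_n^\mu(x_n)+O(tr^2+tr\|x_n\|).$$
Insert this into (3.4), and use $\langle Qx_n,x_n\rangle\ge\delta\|x_n\|^2$ and Young's inequality. For any $\delta'\in(0,\delta)$, this gives
$$\iota(\|x_{n+1}\|^2-\|x_n\|^2)\le-2\delta'\alpha_n\|x_n\|^2+O(\alpha_n^{1+2b}).$$
If $\iota=0$, then $\|x_n\|=O(\alpha_n^b)$ at once. If $\iota=1$, the same bound follows from Lemma 2.2, where we choose $\delta'>b$ when $\sigma=1$. Now let $a\uparrow\omega(\lambda)$. □

**Theorem 3.8.** *Fix one of the algorithms. Let $0<\mu<\lambda<1$, $\theta=\log\lambda/\log\mu$, and $a,b\in(0,1]$. There is a problem satisfying the assumptions of Theorem 3.7 with $\omega(\lambda)=a$ and $\omega(\mu)=b$ if and only if*
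$$\frac{\theta a}{2-(1-\theta)a}\le b\le2a. \tag{3.7}$$
*The problem can be chosen in $\ell^2$, with $A=I$, $\gamma=1$ and constant $f$.*

*Proof.* Necessity is Theorem 3.7 applied in both directions. If $a/2\le b\le2a$, apply Theorem 3.4 to a continuous function that has the prescribed values and stays between $a$ and $b$.

It remains to treat $b<a/2$. For each large integer $k$, define $t$ by $t^{1-2b/a}=(\mu/\lambda)^k$. Put
$$r=t^b,\qquad h=r^2,\qquad \ell=h^{1/a-1},\qquad c_k=\frac{t}{r\mu^k}=t^{\,1-b-\frac{1-2b/a}{1-\theta}} .$$
The left inequality in (3.7) says exactly that $c_k\le1$. Take $u,K$ as in Lemma 3.1, and define a block by
$$F(\xi,y)=(\ell\xi,0),\qquad T_k(\xi,y)=(\xi,y-c_k[y]_h),\qquad T_j=I\quad(j\ne k).$$
Then $s_1=h^{1/a}=t(\lambda/\mu)^k$.

At the weight $\lambda$, we have $\varphi(y)=c_k\lambda^k[y]_h$, so $s_2=s_1$ and $R(\alpha_n)\le2\alpha_n^a$.

At the weight $\mu$, we have $s_2=t<s_1$ and $\sup\varphi=gt$, so $R(\alpha_n)\le2\alpha_n^b$. For large $k$, Lemma 3.1(ii) applies with $\varepsilon=1$ and $s=t$. It gives an index $n$ with $\alpha_n\asymp t$ and $\|x_n\|\gtrsim t^b$.

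Dilate the $k$-th block by $1/k=t^{o(1)}$, and form the orthogonal sum in case (C). By Lemma 3.1, the sum of the orbits has order exactly $b$ at $\mu$, and order at least $a$ at $\lambda$.

The actual algorithm uses $W_n^\nu$ in place of $W^\nu$, for $\nu\in\{\lambda,\mu\}$. Here $\|W_n^\nu x-W^\nu x\|\le\nu^n\|x\|$. This changes the implicit iterates by $O(\nu^n/\alpha_n)$. By Lemma 2.2, it changes the explicit iterates by $O(\alpha_n^c)$ for every $c<1$. So the orders are unaffected.

Finally, take the orthogonal sum with the problem of constant profile $a$ from Theorem 3.4. For constant $f$, the two summands evolve independently, so the new profile is the minimum of the two. It equals $a$ at $\lambda$ and $b$ at $\mu$. □

**Remark 3.9.** (i) The operator $A-\gamma f$ is strongly monotone if $f$ is a Banach contraction or if $\gamma<\bar\gamma$. The examples in Theorem 3.3 use the remaining case allowed in [2], namely a Meir-Keeler contraction with $\gamma=\bar\gamma$.

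(ii) Inequality (1.3) is asserted only for cyclic problems. Theorem 3.8 describes pairs of values of their profiles. We do not claim that every function satisfying (1.3) is the profile of such a problem.

## 4. Applications

We first determine how far the observation in [2] can be reversed in the class of Theorem 3.7.

**Theorem 4.1.** *Fix one of the algorithms. A nonincreasing function $\omega:(0,1)\to(0,1]$ is the profile of a problem satisfying the assumptions of Theorem 3.7 if and only if $\sup\omega\le2\inf\omega$. In that case $f$ can be taken constant, and (3.2) can be achieved.*

*Proof.* For necessity, let $\lambda\to0$ and $\mu\to1$ in $\omega(\mu)\ge\omega(\lambda)/2$. For sufficiency, take a countable dense set containing all discontinuities of $\omega$, and interpolate linearly on finite sets that increase to it. The resulting continuous functions converge to $\omega$ pointwise. Now apply Theorem 3.4 with $a=\sup\omega$. □

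**Example 4.2.** Take $\alpha_n=1/(n+1)$ and $\beta_n=n/(2(n+1))$, as in [2], and take $\omega(\lambda)=1-\lambda/2$. We obtain a cyclic problem in $\ell^2$ with constant $f$ for which (1.2), from any starting point, satisfies
$$\|x_n^\lambda-q\|=n^{-1+\lambda/2+o(1)}\qquad(0<\lambda<1).$$
Thus $\|x_n^\mu-q\|/\|x_n^\lambda-q\|\to\infty$ whenever $\mu>\lambda$. Every increase of the weight slows the algorithm down.

Next, we describe the possible sets of slow weights. Recall that a $G_\delta$ set is a countable intersection of open sets.

**Theorem 4.3.** *Fix one of the algorithms. For every problem and every $c$, the set $\{\lambda:\omega(\lambda)\le c\}$ is a $G_\delta$ set. Conversely, for every $G_\delta$ set $E\subset(0,1)$, there is a cyclic problem in $\ell^2$ with constant $f$ whose profile equals $1/2$ on $E$ and $1$ outside $E$. With a Meir-Keeler contraction, the value $1/2$ can be replaced by $0$.*

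*Proof.* Write $\omega=\liminf\omega_m$ as in Theorem 3.3. Then
$$\{\omega\le c\}=\bigcap_k\bigcup_{m\ge k}\{\omega_m<c+1/k\},$$
which is a $G_\delta$ set.

Conversely, let $E=\bigcap_mO_m$ with decreasing open sets $O_m\subset(0,1)$. For $k\ge0$, choose a continuous function $\phi_k:\mathbb R\to[0,1]$ that equals $1$ on $[2^{-k-1},2^{-k}]$ and vanishes outside $[2^{-k-2},2^{-k+1}]$. Arrange all the functions $\lambda\mapsto\phi_k(\operatorname{dist}(\lambda,\mathbb R\setminus O_m))$ in one sequence $\{g_j\}$.

At a point of $E$, infinitely many $g_j$ equal $1$. At any other point, only finitely many are nonzero. Apply Theorem 3.4 to $\liminf_j(1-g_j/2)$, and Theorem 3.3 to $\liminf_j(1-g_j)$. □

**Example 4.4.** The irrational numbers in $(0,1)$ form a $G_\delta$ set. Hence one cyclic problem with constant $f$ has order $1$ at every rational weight and order $1/2$ at every irrational weight. The opposite arrangement is impossible for any problem, because the rationals do not form a $G_\delta$ set. Taking $E=(0,1)\setminus\{\lambda_0\}$ shows that any prescribed $\lambda_0$ can be the unique best weight.
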